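# Block-to-Block Distribution Matching with Overlapping Input Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-to-block distribution matchers that repeatedly use one table are studied. The table is addressed by $j$ consecutive input bits, and successive addresses may overlap. The target distribution is non-uniform, is positive on $q$ letters, and has entropy $H$. The minimum informational divergence per output symbol is analyzed for $j\to\infty$. For table entries of equal length, no errors occur and the minimum is at least $(1-o(1))H/(2j)$, which is half a bit per $j$ input bits. Deterministic tables attain this bound for every non-lattice target. For lattice targets, which include all binary targets, deterministic tables attain it up to an explicit constant factor, and random tables attain it with any unbounded but $o(\sqrt j)$ number of random bits per $j$ input bits. For entries of variable length, the minimum over deterministic tables is $j^{-q+o(1)}$ for almost every target. Without overlap, the corresponding deterministic minima have order $(\log j)/j$ and $1/j$.

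## I. Introduction

A distribution matcher converts fair bits into symbols that imitate a memoryless source, in such a way that the bits can be recovered. Its figure of merit is the informational divergence (I-divergence) per output symbol.

Böcherer and Amjad [1] compare two ways of matching with a table of $2^j$ words. Words of equal length give a constant rate and no errors, but their I-divergence was later shown to grow as $\frac12\log_2 j$ bits per word [3], [4]. A fixed-to-variable length (f2v) table has a bounded I-divergence per word [2]. The $\epsilon$-error block-to-block (b2b) matcher of [1] uses an f2v table many times, pads short outputs at random, and accepts an error when the output is too long.

Both methods cut the input into disjoint addresses. A b2b matcher has no need to do so. Consider the target $P(0)=0.8$, $P(1)=0.2$, cut the input into bit pairs, and emit one word for every two adjacent pairs:

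| first pair | second pair $\neq 11$ | second pair $=11$ |
|---|---|---|
| 00 | 00000 | 001 |
| 01 | 1 | 0001 |
| 10 | 01 | 00001 |
| 11 | 0 | 1 |

This table has 16 entries, all look-ups can be made in parallel, and the input can be recovered. Its I-divergence per output bit is about half that of the Tunstall codebook with 16 words.

In this work, we ask how much can be gained from overlapping addresses. For a positive, non-uniform target on $q$ letters with entropy $H$, the minimum I-divergence per symbol of deterministic tables behaves as follows for $j\to\infty$.

| words | targets | no overlap | overlap allowed |
|---|---|---|---|
| equal length | non-lattice | $\sim H\log_2 j/(2j)$ | $\sim H/(2j)$ |
| equal length | lattice | $\sim H\log_2 j/(2j)$ | $\Theta(1/j)$ |
| variable length | almost all | $\Theta(1/j)$ | $j^{-q+o(1)}$ |

The order $1/j$ obtained in [1] is thus available without errors and without padding. If errors and padding are accepted, the same table size gives $j^{-2+o(1)}$ for almost every binary target. In the lattice case, a few random bits make $H/(2j)$ the exact asymptotic answer. We leave the exact constant for deterministic tables and lattice targets open.

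Our converses concern tables addressed by consecutive input bits. They do not cover encoders with an internal state, such as arithmetic matchers [6], or trees of tables [7]. They also do not cover random encoders with a larger supply of random bits, for which the unnormalized I-divergence can vanish [5].

The construction sends one part of each overlap in the current word and the rest in the next. This device comes from succinct data structures [8], [9], where [9] treats uniform targets, and it is related to state splitting [10]. What is new is the choice of the split. The converses use a quantitative relative of Parry's information cocycle argument [11]. Diophantine conditions are also known to govern variable-to-variable source codes [12].

Sec. II states the problem and Sec. III proves the converses. Sec. IV describes the construction, which is analyzed for equal lengths in Sec. V and for variable lengths in Sec. VI. Sec. VII returns to the example.

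## II. Problem Statement

### A. Matching with a Sliding Table

Let $P$ be a positive, non-uniform distribution on an alphabet $\mathcal Y$ of size $q\ge2$. We use nats. The *cost* of a letter is $c(y)=-\ln P(y)$. Under $P$, it has mean $H$ and variance $V>0$. A string $w$ has length $\ell(w)$, additive cost $c(w)$, and probability $P(w)=e^{-c(w)}$.

The target is *lattice* if all differences $c(y)-c(y')$ lie in $\theta\mathbb Z$ for some $\theta>0$, and $\theta$ then denotes the largest such number. Otherwise we set $\theta=0$. We write $C$ for positive constants that depend only on $P$ and on fixed exponents.

A *table* with window $j$ is a mapping $g\colon\{0,1\}^j\to\mathcal Y^*$ together with a *hop* $a\in\{1,\dots,j\}$. Its *overlap* is $d=j-a$. For independent fair bits $B_1,B_2,\dots$, define
$$W_k=g\bigl(B_{(k-1)a+1}^{(k-1)a+j}\bigr),\qquad S_k=B_{ka+1}^{ka+d}.$$
The first $N$ words use $Na+d$ input bits, which begin with $S_0$ and end with $S_N$. We require *invertibility*: for every $N$, these input bits are determined by $S_0$, $S_N$, and the concatenation $W_1\cdots W_N$. No prefix condition is imposed.

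If all words have the same length $b$, we also consider *random tables*, in which every look-up receives $\rho$ fresh fair bits that need not be recovered. The *budget* $\rho j/a$ is the number of random bits per $j$ input bits. Define
$$\bar\ell=\mathbb E\,\ell(W_1),\qquad \delta=\mathbb E\,c(W_1)-a\ln2,\qquad \Delta=\frac{\delta-\mathbb H(W_1|B^j)}{\bar\ell}.$$
The conditional entropy is zero for deterministic tables. For an f2v table without overlap, $\Delta$ is the I-divergence per symbol used in [1], [2].

**Proposition 1.** *The output $Y_1Y_2\cdots=W_1W_2\cdots$ satisfies $\mathbb D(P_{Y^n}\Vert P^n)/n\to\Delta$. The table yields b2b matchers whose rate tends to $a/\bar\ell$, whose I-divergence per symbol tends to $\Delta$, and whose probability of error tends to zero. For words of equal length, no padding is needed and no errors occur.*

*Proof:* By invertibility, $\bar\ell>0$ and the string $W_1\cdots W_N$ has entropy $N[a\ln2+\mathbb H(W_1|B^j)]+O(j)$. Its expected cost minus its entropy is therefore $N\bar\ell\Delta+o(N)$. By Chebyshev's inequality, its length is within $N^{2/3}$ of $N\bar\ell$ with probability tending to one.

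Expected cost and entropy change by $o(N)$ if we add or remove $o(N)$ symbols at the ends. The same holds if we substitute another string of length $O(N)$ on an event of vanishing probability. The I-divergence from $P^n$ is expected cost minus entropy, so the first claim follows.

The b2b matcher pads or truncates the string to length $\lceil N\bar\ell+N^{2/3}\rceil$, as in [1]. This step is omitted for equal lengths. It then adds a header of $O(j+\ln N)$ symbols containing $S_0$, $S_N$, and the original length. Only truncation causes errors, and the preceding calculation applies again. ∎

The I-divergence from a product distribution is convex, and it is superadditive over disjoint blocks. Prop. 1 therefore gives, for every $L$,
$$\limsup_{n\to\infty}\mathbb D\Bigl(\frac1n\sum_{t=0}^{n-1}P_{Y_{t+1}^{t+L}}\Big\Vert P^L\Bigr)\le L\Delta.\tag{1}$$
For words of equal length, stationarity gives
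$$\mathbb D(P_{W_1\cdots W_N}\Vert P^{Nb})\le Nb\Delta.\tag{2}$$
If $\Delta\to0$ along a sequence of tables, then (1) with $L=1$ shows that $\mathbb E\,c(W_1)/\bar\ell\to H$. For budgets $o(j)$, the rate thus approaches its maximum:
$$a\ln2/\bar\ell\to H.\tag{3}$$

### B. Minimum I-Divergence

Let $\Delta_j^{\rm eq}(s)$ be the infimum of $\Delta$ over tables with window $j$, words of equal length, and budget at most $s$. Let $\Delta_j^{\rm var}$ be the infimum over all deterministic tables with window $j$. Define $\kappa(0)=0$ and
$$\kappa(\theta)=\log_2\frac{\sinh(\theta/2)}{\theta/2},\qquad\theta>0.$$

**Theorem.** *Let $P$ be positive and non-uniform, and let $j\to\infty$.*

1. $\frac12-o(1)\le j\Delta^{\rm eq}_j(0)/H\le\frac12+\kappa(\theta)+o(1)$.
2. *If $s_j\to\infty$ and $s_j=o(\sqrt j)$, then $j\Delta^{\rm eq}_j(s_j)/H\to\frac12$.*
3. *For Lebesgue-almost every $P$, we have $\Delta_j^{\rm var}=j^{-q+o(1)}$.*

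Parts 1 and 2 follow from Props. 3 and 5. For part 3, fix a letter $y_0$, let $\Vert\cdot\Vert$ denote the distance to $\mathbb Z$, and consider the conditions
$$|\langle v,c\rangle|\ge C^{-1}|v|^{-\nu}\quad\text{for all }v\in\mathbb Z^q\setminus\{0\},\tag{4}$$
$$\max_y\Vert k\,c(y)/c(y_0)\Vert\ge C^{-1}k^{-\mu}\quad\text{for all integers }k\ge1.\tag{5}$$
The mapping $P\mapsto(c(y)/c(y_0))_{y\ne y_0}$ is a diffeomorphism from the open simplex onto $(0,\infty)^{q-1}$. By the Borel–Cantelli lemma, almost every $P$ satisfies (4) for all $\nu>q-1$ and (5) for all $\mu>1/(q-1)$. Part 3 then follows from Props. 4 and 7.

## III. Converse

Merging $\max\{1,\lceil d/a\rceil\}$ consecutive look-ups into one preserves the output, the overlap, invertibility, and $\Delta$. Keeping the symbol $j$ for the original window, we may assume in this section that
$$d\le a,\qquad j/2\le a\le j,$$
and that $\rho$ is at most the original budget. The input now reads $S_0M_1S_1M_2S_2\cdots$, where $M_k$ has $a-d$ bits, and the address of $W_k$ is $(S_{k-1},M_k,S_k)$. At most $2^{2d}$ inputs can produce a given string, so
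$$\Pr(W_1\cdots W_N=w)\le2^{-(N-1)a}.\tag{6}$$

### A. The Boundary Bits Almost Determine the Cost

**Proposition 2.** *For any positive $P$, we have $\delta\ge0$. Moreover, $Z=c(W_1\cdots W_N)-\mathbb E[c(W_1\cdots W_N)|S_0,S_N]$ satisfies*
$$\mathbb E|Z|\le2\ln2+2N\delta,\qquad\mathbb E\min\{1,Z^2\}\le4N\delta.$$

*Proof:* Let $\Lambda=\ln\mathbb E[e^{-Z}|S_0,S_N]$, which is nonnegative by Jensen's inequality. Let $\ell_{\max}$ be the largest word length. By (6),
$$\mathbb E\,e^{-c(W_1\cdots W_{rN})}\le2^{-(rN-1)a}(rN\ell_{\max}+1).$$
Given $S_0,S_N,\dots,S_{rN}$, the $r$ groups of $N$ words are independent. Jensen's inequality gives
$$\ln\mathbb E\,e^{-c(W_1\cdots W_{rN})}\ge r\bigl[\mathbb E\Lambda-N\,\mathbb E\,c(W_1)\bigr].$$
Letting $r\to\infty$ yields $0\le\mathbb E\Lambda\le N\delta$.

The negative part of $Z$ satisfies $e^{Z^-}\le1+e^{-Z}$, so $\mathbb E[Z^-|S_0,S_N]\le\ln2+\Lambda$. Since $\mathbb E|Z|=2\mathbb EZ^-$, the first bound follows. The inequality $\min\{1,z^2\}\le e\,(e^{-z}-1+z)$ gives
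$$\mathbb E[\min\{1,Z^2\}|S_0,S_N]\le\min\{1,e(e^\Lambda-1)\}\le4\Lambda,$$
which proves the second. ∎

### B. Words of Equal Length

**Proposition 3.** *If $s_j=o(\sqrt j)$, then $\liminf j\Delta_j^{\rm eq}(s_j)/H\ge\frac12$.*

*Proof:* Take tables with $j\to\infty$ and $j\Delta/H\to\lambda<\infty$. By (3), $b\sim a\ln2/H$. Hence
$$\limsup b\Delta\le\lambda\ln2,\qquad\delta\le b\Delta+\rho\ln2=o(\sqrt b).$$

*Limit process:* Define $X_k=(c(W_k)-bH)/\sqrt{bV}$. Under the target distribution, these statistics would converge to independent standard Gaussians. By (2) and data processing, their actual laws are at bounded I-divergence from a tight family, so they are tight.

Pass to a subsequence along which all finite-dimensional distributions converge. The limit $(\tilde X_k)$ is stationary, and $\tilde X_k,\tilde X_l$ are independent if $|k-l|\ge2$. I-divergence is jointly lower semicontinuous under weak convergence [15], so
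$$\mathbb D\bigl(P_{\tilde X^N}\Vert\mathcal N(0,1)^N\bigr)\le N\lambda\ln2.$$
In particular, $\gamma=\operatorname{Var}\tilde X_1$ is positive and finite.

*Covariance:* By Prop. 2 with $N=3$, the sum $X_1+X_2+X_3$ differs from a function of $(S_0,S_3)$ by a term that tends to zero in mean. The pair $(S_0,S_3)$ is independent of $X_2$. Thus $\tilde X_1+\tilde X_2+\tilde X_3$ is independent of $\tilde X_2$, and adjacent variables have covariance $-\gamma/2$. The covariance matrix of $\tilde X^N$ is tridiagonal, with determinant $(N+1)(\gamma/2)^N$. Therefore
$$\begin{aligned}N\lambda\ln2&\overset{(a)}\ge\tfrac12\bigl[N\gamma-N-N\ln(\gamma/2)-\ln(N+1)\bigr]\\&\overset{(b)}\ge\tfrac12\bigl[N\ln2-\ln(N+1)\bigr],\end{aligned}$$
where (a) holds because Gaussians maximize entropy for a given covariance, and (b) uses $\gamma-1\ge\ln\gamma$. Letting $N\to\infty$ gives $\lambda\ge\frac12$. ∎

### C. Words of Variable Length

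**Proposition 4.** *If (4) holds with $\nu>0$, then $\liminf j^{1+\nu}\Delta_j^{\rm var}>0$.*

*Proof:* Otherwise, by (3), there are tables with $a\to\infty$, $\bar\ell\sim a\ln2/H$, and $a^\nu\delta\to0$. We will contradict (4) by finding $v\in\mathbb Z^q$ with
$$v\ne0,\qquad|v|=O(\sqrt a),\qquad\langle v,c\rangle^2=O(\delta).\tag{7}$$

*Comparison with the target:* Fix integers $T$ and $L$, and let $\mathcal A$ be a set of strings of length at most $La$. Let $\hat P(\mathcal A)$ be the probability that an iid-$P$ sequence contains a member of $\mathcal A$ starting at one of its first $a$ positions. We claim that
$$\Pr(W_1\cdots W_T\in\mathcal A)\le C\hat P(\mathcal A)+o(1),\tag{8}$$
uniformly in $\mathcal A$, with $C$ independent of $T$ and $L$.

Put $t_k=\ell(W_1\cdots W_k)$ and $N_0=\lceil\log_2q\rceil+2$. By (6), $\Pr(t_k-t_{k-N_0}<a)\le2^{-a}$. Call $k$ *good* if $t_k-t_{k-N_0}\ge a$ and $W_{k+1}\cdots W_{k+T}\in\mathcal A$. For each good $k$, mark the $a$ positions $t\in(t_k-a,t_k]$.

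A position is marked at most $N_0$ times. By the law of large numbers, the marked positions almost surely have lower density at least
$$\frac a{N_0\bar\ell}\bigl[\Pr(W_1\cdots W_T\in\mathcal A)-2^{-a}\bigr].$$
At a marked position $t$, the string $Y_{t+1}^{t+(L+1)a}$ lies in the event that defines $\hat P(\mathcal A)$. By Fatou's lemma, (1), and Pinsker's inequality, the last display is at most $\hat P(\mathcal A)+\sqrt{(L+1)a\Delta/2}$. Since $a\Delta\to0$, this proves (8).

*Fluctuations:* Let $\chi(w)=c(w)-H\ell(w)$. Let $\xi_t$ be the value of $\chi$ on the first $t$ letters of an iid-$P$ sequence. This is a centered random walk with step variance $V$. Fix an integer $K\ge2$.

Markov's inequality gives $\Pr(\ell(W_1)>Ka)\le C/K$. Apply (8) to the strings with $\ell\le Ka$ and $|\chi|>K\sqrt a$, and bound $\hat P$ by Kolmogorov's maximal inequality. This gives
$$\Pr\bigl(|\chi(W_1)|>K\sqrt a\bigr)\le C/K+o(1).\tag{9}$$

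Next, let $T=K^4$ and $U=W_1\cdots W_T$. We show that, uniformly in $x\in\mathbb R$,
$$\Pr\bigl(|\chi(U)-x|\le2K\sqrt a\bigr)\le C/K+o(1).\tag{10}$$
At most $e^t$ strings of any one length have cost at most $t$. Thus, for $t\geq 0$,
$$A(t):=|\{w\in\mathcal Y^*:c(w)\le t\}|\le C(1+t)e^t.\tag{11}$$
By (6) and (11), the event $c(U)\le(T-2)a\ln2$ has probability $O(a2^{-a})$. Since $\mathbb E\,c(U)=Ta\ln2+o(1)$, we obtain $\mathbb E|c(U)-Ta\ln2|\le3a$ for large $a$. By Markov's inequality and (8), it remains to bound $\hat P(\mathcal A)$ for
$$\mathcal A=\{w:|c(w)-Ta\ln2|\le Ka,\ |\chi(w)-x|\le2K\sqrt a\}.$$

Because $H\ell=c-\chi$, the lengths in $\mathcal A$ lie in an interval $[n_0,n_0+CKa]$ with $Ta/C\le n_0\le CTa$. An occurrence of a member of $\mathcal A$ therefore implies one of the events
$$\max_{t\le a}|\xi_t|>K\sqrt a,\qquad\max_{t\le CKa}|\xi_{n_0+t}-\xi_{n_0}|>K\sqrt a,\qquad|\xi_{n_0}-x|\le4K\sqrt a.$$
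The first two have probability at most $C/K$ by Kolmogorov's inequality. The third has probability at most $CK/\sqrt T+o(1)$ by the Berry–Esseen theorem. This proves (10).

*Resampling changes the letter counts:* Let $N=T+2$. Generate two runs of $N$ words that share $S_0$ and $S_N$ and are otherwise independent. Let $v\in\mathbb Z^q$ be the difference of their letter counts.

If $v=0$, the two runs have the same value of $\chi$. The middle $T$ words of the first run are independent of the second run. Apply (10) to these words, with $x$ equal to $\chi$ of the second run, and apply (9) to the two outer words. We get $\Pr(v=0)\le C/K+o(1)$. Fix $K$ so that this is at most $1/2$ for large $a$.

*The change is small:* The cost difference $\langle v,c\rangle$ is the difference of two copies of $Z$. By Prop. 2 and $\delta\to0$, we have $|\langle v,c\rangle|\le16\sqrt{N\delta}$ with probability at least $7/8$.

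Let $\varepsilon=a^{-1/2}$. For each letter $y$, consider the target $(1-\varepsilon)P+\varepsilon\mathbf 1_y$, and write $c_y$ and $\delta_y$ for its versions of $c$ and $\delta$. Then
$$c_y(x)=c(x)-\varepsilon\Bigl(\frac{\mathbf 1\{x=y\}}{P(y)}-1\Bigr)+O(\varepsilon^2).\tag{12}$$
Averaging gives $\sum_yP(y)\delta_y=\delta+O(\varepsilon^2\bar\ell)=O(1)$. Every $\delta_y$ is nonnegative, so every $\delta_y$ is $O(1)$. By Prop. 2 for these targets, all $\langle v,c_y\rangle$ are $O(1)$ with probability at least $7/8$.

Hence some outcome has $v\ne0$ and satisfies both cost estimates. For this outcome, (12) gives
$$v_y=P(y)\sum_xv_x+O(\sqrt a+\varepsilon|v|).$$
Inserting this in $\langle v,c\rangle=O(1)$ gives $\sum_xv_x=O(\sqrt a+\varepsilon|v|)$. Thus $|v|=O(\sqrt a)$, and (7) holds. ∎

## IV. Code Construction

### A. Encoder and Decoder

Let $j=a+d$ with $d\le a$, and write the input as $S_0M_1S_1M_2\cdots$ as before. Partition $\{0,1\}^d$ into *cells* of sizes $n_1,\dots,n_I$, some of which may be zero. Let $i_k$ be the cell of $S_k$.

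For each nonempty cell $i$, number the pairs $(S,M)$ with $S$ in that cell from $1$ to $n_i2^{a-d}$. Also choose a prefix-free list $\mathcal C_i$ of
$$J_i=I\,n_i2^{a-d}$$
words. Let $u_k$ be the number of $(S_{k-1},M_k)$, and define the *rank*
$$r_k=(i_k-1)\,n_{i_{k-1}}2^{a-d}+u_k.\tag{13}$$
The word $W_k$ is entry $r_k$ of $\mathcal C_{i_{k-1}}$. It depends only on the $j$ bits $(S_{k-1},M_k,S_k)$.

A decoder that knows $i_{k-1}$ reads $r_k$ from the output and recovers $i_k$ and $u_k$ by division. This reveals $S_{k-1}$ and $M_k$. The recursion starts from the cell of $S_0$, so the table is invertible. As in [1], a channel error may propagate to the end of the block.

### B. The Role of the Cells

Without overlap, every word carries exactly $a$ bits, although the words have different probabilities under $P$. In (13), word $k$ carries $a+\log_2n_{i_{k-1}}-\log_2n_{i_k}$ bits. Unequal cells let this amount follow the cost of the word, while the deviations cancel along the block. For equal lengths, we make the cell index approximately log-normal. For variable lengths, we give it the leaf distribution of a Tunstall tree.

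## V. Zero-Error Matching: Analysis

**Proposition 5.** *We have $\limsup j\Delta_j^{\rm eq}(0)/H\le\frac12+\kappa(\theta)$. If $s_j\to\infty$, then $\limsup j\Delta_j^{\rm eq}(s_j)/H\le\frac12$.*

*Proof:* Choose
$$d=\lceil j^{2/3}\rceil,\qquad a=j-d,\qquad b=\lceil a\ln2/H\rceil,\qquad\sigma=\sqrt{bV}.$$
Fix $K\ge1$. Let $f$ be the density of $\mathcal N(0,\frac12)$ conditioned on $[-K,K]$, and let $F$ be its distribution function. Let $\varphi$ be the standard Gaussian density. For fixed $K$, the error terms below are uniform over all inputs.

*Cells:* Take independent $G_k$ with density $f$, and realize $S_k$ as the first $d$ binary digits of $F(G_k)$. Reading $S_k$ as a binary fraction, put $\hat G_k=F^{-1}(S_k)=G_k+O(2^{-d})$. Define
$$i_k=\bigl\lceil e^{\sigma(\hat G_k+2K)}\bigr\rceil,\qquad I=\lceil e^{3K\sigma}\rceil.$$
A nonempty cell $i$ corresponds to an interval of $\hat G$-values of length at most $(1+o(1))/(\sigma i)$. Since $2^d/(\sigma I)\to\infty$,
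$$n_{i_k}\le(1+o(1))\frac{2^df(G_k)}{\sigma i_k}.$$
By (13), $r_1\le i_1n_{i_0}2^{a-d}$. Thus $\ln r_1\le R+o(1)$, where
$$R=a\ln2+\sigma(G_1-G_0)+\ln f(G_0)-\ln\sigma.$$
Let $\mathcal C_i$ consist of the $J_i$ most probable words in $\mathcal Y^b$, in order of increasing cost. This is possible for large $j$ because $H<\ln q$.

*Cost of a rank:* We use the local limit theorems [16], [17], which state that
$$\sigma P^b\bigl(t-h<c\le t\bigr)-h\,\varphi\Bigl(\frac{t-bH}\sigma\Bigr)\to0\tag{14}$$
uniformly in $t$. For $\theta=0$, this holds for every fixed $h>0$. For $\theta>0$, it holds for $h=\theta$ and $t$ in the lattice $b\,c(y_0)+\theta\mathbb Z$.

Sum (14) over consecutive intervals below $t$ with weights $e^c$, and let $h\to0$ in the non-lattice case. For $t=bH+O(\sigma)$, taken in the lattice if $\theta>0$, we get
$$|\{w\in\mathcal Y^b:c(w)\le t\}|=(1+o(1))\frac{\beta e^t}\sigma\varphi\Bigl(\frac{t-bH}\sigma\Bigr).\tag{15}$$
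Here $\beta=1$ for $\theta=0$, and $\beta=\theta/(1-e^{-\theta})$ otherwise. Define
$$\tau(u)=u+\ln\sigma-\ln\varphi\Bigl(\frac{u-bH}\sigma\Bigr).$$
For large $j$, this function is increasing on $|u-bH|\le4K\sigma$. By (15), $c(W_1)$ is at most $\tau(R)-\ln\beta+o(1)$, rounded up to the lattice if $\theta>0$.

*I-divergence:* We calculate
$$\tau(R)=a\ln2+\sigma(G_1-G_0)+\ln f(G_0)-\ln\varphi(G_1-G_0)+o(1).\tag{16}$$
The term of order $\sigma$ has mean zero. Hence $\mathbb E\tau(R)=a\ln2+\gamma_K+o(1)$, where
$$\begin{aligned}\gamma_K&=\mathbb E\ln f(G_0)+\tfrac12\ln(2\pi)+\mathbb EG_0^2\\&\xrightarrow{K\to\infty}-\tfrac12\ln(\pi e)+\tfrac12\ln(2\pi)+\tfrac12=\tfrac12\ln2.\end{aligned}$$
For $\theta=0$, this gives $\delta\le\gamma_K+o(1)$.

For $\theta>0$, (16) and the Riemann–Lebesgue lemma show that all nonconstant Fourier coefficients of $\tau(R)$ modulo $\theta$ tend to zero. The rounding increment is thus asymptotically uniform on $[0,\theta)$, and
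$$\delta\le\gamma_K+\theta/2-\ln\beta+o(1)=\gamma_K+\kappa(\theta)\ln2+o(1).$$
Since $\Delta=\delta/b$ and $b\sim j\ln2/H$, the first claim follows as $K\to\infty$.

*Random mapping:* Only $\theta>0$ remains. Take $\rho=\lfloor\frac12\min\{s_j,j^{1/4}\}\rfloor$, which respects the budget. Add $\lceil e^{bH-3K\sigma}\rceil$ to every rank. We still have $\ln r_1\le R+o(1)$, and all ranks that occur now satisfy $|\ln r-bH|\le3K\sigma$.

Assign rank $r$ to the lattice point $t$ with
$$t-\theta<\ln r+\ln\sigma+\rho/2\le t.$$
The reciprocals of the ranks assigned to $t$ sum to at most $\theta+o(1)$. These ranks therefore satisfy
$$\sum_re^{-\tau(\ln r)}\le(1+o(1))\frac\theta\sigma\varphi\Bigl(\frac{t-bH}\sigma\Bigr).$$
By (14), we can give them disjoint sets of words of cost exactly $t$, with $(1-o(1))e^{t-\tau(\ln r)}$ words for rank $r$. This size has order $e^{\rho/2}$, so it tends to infinity and is $o(2^\rho)$. The $\rho$ random bits can thus select a member with probabilities within a factor $1+o(1)$ of uniform.

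The word determines the rank, so the table remains invertible. Given the rank, cost minus entropy equals $\tau(\ln r)+o(1)$. Hence
$$b\Delta\le\mathbb E\tau(R)-a\ln2+o(1)=\gamma_K+o(1).$$
Letting $K\to\infty$ proves the second claim. ∎

## VI. $\epsilon$-Error Matching: Analysis

### A. Sorted Tunstall Codebooks

A Tunstall tree grows by repeatedly splitting a most probable leaf. Take the first such tree with at least $J$ leaves. Let $\mathcal T_J$ list its $J$ most probable leaves in order of increasing cost. At most $q-2$ leaves are omitted.

The estimate (17) below uses a standard contour method, see [13], [14]. We include its proof because we need the exponent.

**Proposition 6.** *Assume (5) with $\mu>0$, and let $0<\alpha<1/(2\mu)$. The counting function in (11) satisfies*
$$A(t)=\frac{e^t}H\bigl(1+O(t^{-\alpha})\bigr).\tag{17}$$
*There is a Lipschitz function $\Phi$ on $[0,1]$ such that, uniformly in $r$, entry $r$ of $\mathcal T_J$ has cost*
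$$\ln J+\Phi(r/J)+O\bigl((\ln J)^{-\alpha}\bigr).\tag{18}$$

*Proof:* *Zero-free region:* Let $\psi(z)=\sum_yP(y)^z$. The function $1-\psi$ has a simple zero at $1$, with derivative $H$. For real $\omega$ bounded away from zero,
$$\operatorname{Re}[1-\psi(1+i\omega)]=\sum_yP(y)\bigl[1-\cos(\omega c(y))\bigr]\ge C^{-1}|\omega|^{-2\mu}.$$
To see this, apply (5) to the integer nearest to $|\omega|c(y_0)/2\pi$. If that integer is zero, the term $y_0$ suffices.

Choose $\alpha<\alpha'<1/(2\mu)$, and put $\Omega=t^{\alpha'}$ and $h=(\ln t)/\Omega$. Let $\eta$ be a sufficiently small constant times $\Omega^{-2\mu}$. Since $\psi'$ is bounded for $\operatorname{Re}z\ge0$, the only zero of $1-\psi$ in the rectangle $|\operatorname{Re}z-1|\le\eta$, $|\operatorname{Im}z|\le\Omega$ is $z=1$. On the boundary of the rectangle, $|1-\psi|\ge\eta/C$.

*Counting strings:* For $\operatorname{Re}z>1$, we have $\sum_we^{-zc(w)}=1/(1-\psi(z))$. For a standard Gaussian $X$ and $|t'-t|\le1$, Laplace inversion gives
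$$\mathbb EA(t'+hX)=\frac1{2\pi i}\int_{\operatorname{Re}z=1+1/t}\frac{e^{zt'+h^2z^2/2}}{z(1-\psi(z))}\,dz.$$
On this line, $|1-\psi|\ge1/(Ct)$. Move the part with $|\operatorname{Im}z|\le\Omega$ to $\operatorname{Re}z=1-\eta$.

The residue at $1$ is $e^{t'+h^2/2}/H$. The tails and horizontal segments contribute at most $e^{t-(\ln t)^2/2}t^{O(1)}$. The left segment contributes at most $e^{t-\eta t}t^{O(1)}$, and $\eta t$ grows as a positive power of $t$. Thus
$$\mathbb EA(t'+hX)=e^{t'}(1+O(h^2))/H.$$
Take $t'=t\pm h\ln t$ and use that $A$ is nondecreasing. By (11), the event $|X|>\ln t$ contributes $O(e^th^2)$. The relative error in $A(t)$ is therefore $O(h\ln t)$, which proves (17).

*Counting leaves:* Let $t$ be the cost of the last node that was split. All strings of cost below $t$ are internal nodes, and no internal node has a higher cost than $t$. The leaves have costs in $[t,t+c_{\max}]$, where $c_{\max}=\max_yc(y)$. By (17),
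$$J=\frac{e^t}H\bigl(q-1+O(t^{-\alpha})\bigr).$$
For $0\le x\le c_{\max}$, count the leaves of cost above $t+x$ by their last letter. By (17), their number is
$$\frac{e^t}H\bigl(\Gamma(x)+O(t^{-\alpha})\bigr),\qquad\Gamma(x)=\sum_y\bigl(1-e^xP(y)\bigr)^+.$$
The same estimate holds for costs at least $t+x$. If entry $r$ has cost $t+x$, it follows that
$$\Gamma(x)=(q-1)(1-r/J)+O(t^{-\alpha}).$$
The function $\Gamma$ decreases from $q-1$ to $0$ with slope at most $-\min_yP(y)$, so its inverse is Lipschitz. This gives (18) with
$$\Phi(u)=\ln\frac H{q-1}+\Gamma^{-1}\bigl((q-1)(1-u)\bigr).\qquad∎$$

### B. Informational Divergence

**Proposition 7.** *If (5) holds with $\mu>0$, then $\Delta_j^{\rm var}\le j^{-1-1/\mu+o(1)}$.*

*Proof:* Fix $0<\alpha<1/(2\mu)$. Choose $d=\lfloor j/2\rfloor$, $a=j-d$, and $I=2^{\lfloor d/2\rfloor}$.

The entries of $\mathcal T_I$ have probabilities of order $1/I$, with sum $1-O(1/I)$. Choose cell sizes proportional to these probabilities, rounded to integers with sum $2^d$. By (18),
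$$-\ln(n_i2^{-d})=\ln I+\Phi(i/I)+O(j^{-\alpha}).\tag{19}$$
Let $\mathcal C_i=\mathcal T_{J_i}$, and note that $J_i$ has order $2^a$.

By (13), the probability of rank $r$ given $i_0=i$ is
$$Q_i(r)=\frac{n_{i'}2^{-d}\,I}{J_i},\qquad i'=\lceil rI/J_i\rceil.$$
Since $|i'/I-r/J_i|\le1/I$, the terms involving $\Phi$ in (18) and (19) cancel up to $O(1/I)$. Uniformly over all inputs,
$$z:=c(W_1)+\ln Q_{i_0}(r_1)=O(j^{-\alpha}).$$
We have $-\ln Q_{i_0}(r_1)=a\ln2+\ln n_{i_0}-\ln n_{i_1}$, which has mean $a\ln2$. Thus $\delta=\mathbb Ez$. Each list omits at most $q-2$ leaves of a complete tree, so $\mathbb Ee^{-z}=1-O(2^{-a})$. Consequently,
$$\delta=\mathbb E[e^{-z}-1+z]+1-\mathbb Ee^{-z}=O(j^{-2\alpha}).$$
Finally, $\bar\ell\ge a\ln2/c_{\max}$ gives $\Delta=O(j^{-1-2\alpha})$. Let $\alpha\to1/(2\mu)$. ∎

*Remark:* Under (5), this gain requires overlap. Suppose $d=0$ and $j\Delta\to0$. Then $\delta\to0$, and Prop. 2 places $(1-o(1))2^j$ distinct words in a cost interval of length $o(1)$ around $j\ln2$. By (17), that interval contains only $o(2^j)$ strings. Without overlap, the order $1/j$ of Tunstall codebooks is therefore optimal, even among uniquely decodable codes.

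## VII. Numerical Results

We return to $P(0)=0.8$, $P(1)=0.2$, the target used in [1], and state all values in bits.

The table in Sec. I is the construction of Sec. IV with $a=d=2$, cells $\{00,01,10\}$ and $\{11\}$, and lists $\mathcal T_6$ and $\mathcal T_2$. Its 16 entries contain 30 zeros and 10 ones, so
$$\Delta=\frac{30\log_21.25+10\log_25-16\cdot2}{40}\approx0.022.$$
The Tunstall codebook with 16 words contains 66 zeros and 20 ones. Used without overlap, it gives $\Delta\approx0.043$. The value reported in [1] for an f2v table with 32 entries is $0.021$.

For words of equal length, this target has $\theta=\ln4$ and $\kappa(\theta)\approx0.114$. As $j\to\infty$, the best deterministic table loses between $0.5$ and $0.614$ bits per $j$ input bits. With a budget as in part 2 of the theorem, the limit is exactly $0.5$ bits. A deterministic table without overlap loses about $\frac12\log_2j$ bits. These figures are asymptotic, and we make no claim that they are reached for small $j$.
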